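\documentclass[a4paper,10pt]{article}

\usepackage{amssymb,amsmath}

\newenvironment{dwd}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newcommand{\sbr}[1]{\left[#1\right]}
\newcommand{\rbr}[1]{\left(#1\right)}
\newcommand{\tbr}[1]{\left\langle#1\right\rangle}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\ccA{{\cal A}}
\def\ccN{{\cal N}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf A short analysis of the Gram--Schmidt walk and the Bednorz--Godlewski discrepancy bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the discrepancy bound that Bednorz and Godlewski obtained from the Gram--Schmidt walk for vectors in the Euclidean unit ball. The Laplace transform of the walk is estimated by comparison, on each run, with one explicit product of mean one. This replaces the backward induction of the earlier proofs. The resulting bound has the form $1+r$ in place of $2\max(1,r)$. We also give a short proof of their smoothed result, which concerns Gaussian perturbations of variance at least $1/d$ of $n\gs d\log d$ such vectors in $\R^d$, for large $d$.
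\end{abstract}

\section{History}

Throughout, $M$ is a nonzero $d\times n$ matrix whose columns $v_1,\ldots,v_n$ satisfy $\norm{v_j}_2\ls 1$. Koml\'os asked whether some $x\in\{-1,1\}^n$ always makes $\norm{Mx}_\infty$ smaller than a universal constant. For many years the best estimate was the bound $O(\sqrt{1+\log d})$ of Banaszczyk \cite{Ban}. Bansal, Dadush, Garg and Lovett \cite{BDGL} recovered it with a randomized algorithm, the Gram--Schmidt walk (GSW). Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ} then found the sharp subgaussian constant of the walk.

\begin{theo}[\cite{HSSZ}]\label{thHSSZ}
The output $X$ of the walk satisfies $\E\exp\tbr{MX,v}\ls\exp(\norm{v}_2^2/2)$ for all $v\in\R^d$.
\end{theo}

In 2024 Bednorz and Godlewski \cite{BG} replaced $\norm{v}_2^2$ by a random quantity $\hat Z_v\ls\norm{v}_2^2$, and the dimension by the number $\hat T$ of nontrivial steps of the walk. Both are defined in Section \ref{secGSW}. Their main theorem reads as follows.

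\begin{theo}[{\cite[Theorem 3]{BG}}]\label{thBG}
There is $x\in\{-1,1\}^n$ with
\[
\norm{Mx}_\infty\ls 2\max\rbr{1,\sqrt{2\,\E\max_{i\ls d}\hat Z_{e_i}}\,\sqrt{\log\E\hat T}}.
\]
\end{theo}

In 2026 Guo, Fang and Lu \cite{GFL} proved the Koml\'os conjecture; see \cite{KL} for an elementary proof and \cite{AS} for the constant $6.9013$. These results are much stronger in the worst case, but they do not contain Theorem \ref{thBG}. Its right-hand side depends on $M$ and can equal $2$, while no universal constant is smaller than $1+\sqrt2$ \cite{Kun}.

The proofs in \cite{HSSZ} and \cite{BG} follow one scheme, which is also used in the recent paper \cite{ABC}. The columns are orthonormalized in a random order determined by the whole run. For each pivot one then runs a backward induction on truncated conditional Laplace transforms, using the conditional law of the remaining displacement of the pivot and a two-point inequality. A second induction joins the pivots.

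\section{Main results}

We prove Theorem \ref{thBG} in a slightly stronger form. In Section \ref{secGSW} we read off from the directions of the walk two random quantities $Z_v\ls\hat Z_v$ and $N\ls\hat T$. Write $\log_+a=\log\max(1,a)$.

\begin{theo}\label{thMain}
For every matrix $M$ with columns of Euclidean norm at most $1$, some possible output $x\in\{-1,1\}^n$ of the walk satisfies
\[
\norm{Mx}_\infty\ls 1+\sqrt{2\,\E\max_{i\ls d}Z_{e_i}}\,\sqrt{\log_+\E N}.
\]
Moreover, $0\ls Z_{e_i}\ls1$ and $N\ls\min(d,n)$.
\end{theo}

Since $1+r\ls2\max(1,r)$, Theorem \ref{thBG} follows.

The main point is that $\exp(\tbr{MX,v}-Z_v/2)$ is bounded, on every run, by a product whose $t$-th factor is an affine function of the $t$-th step and equals $1$ at zero. The product has mean one because the steps are centered, and the comparison is a telescoping sum. We need neither of the two inductions, nor the law of the remaining displacement, nor the reordered basis. The proof is complete at the end of Section \ref{secLap}. It uses no outside result and gives Theorem \ref{thHSSZ} on the way.

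Several ingredients come from earlier work. The orthogonality in Lemma \ref{lemGeo} goes back to \cite{BDGL}. Proposition \ref{proLap} with $\hat Z_v$ in place of $Z_v$, and the use of $\cosh-1$ to remove the dimension, are due to \cite{BG}. Inequality \eqref{eqh} also occurs there, in the proof of their Lemma 1; we obtain it from the usual computation behind Hoeffding's lemma \cite{Hoe}. Pathwise comparison with a product martingale is a known way to prove concentration, see \cite{RS,WR}. What we add is the product that fits the walk.

Our Laplace estimate also leads to a short proof of the second result of \cite{BG}. Following \cite{BJMSS}, let $\bar X$ be the output of the walk for the matrix with columns $2^{-1/2}(v_j,e_j)\in\R^{d+n}$. Let $B$ be the set of possible values $x$ of $\bar X$ with $\norm{Mx}_2^2\ls2\,\E\norm{M\bar X}_2^2$.

\begin{theo}\label{thSmooth}
There is an absolute constant $d_0$ with the following property. Let $d\gs d_0$, $\kappa,\sigma\gs1$, $n=\kappa d\log d$ and $\va=\sigma\sqrt{\log d}\,d^{-\kappa/32}$. Let $M$ be as above, and let $R$ be a $d\times n$ matrix with independent $\ccN(0,\sigma^2/d)$ entries. Then
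\[
\P_R\rbr{\exists x\in B:\ \norm{(M+R)x}_\infty\ls\va}\gs1-\frac{17}{\kappa\log d}.
\]
\end{theo}

This contains \cite[Theorem 4]{BG}, because the modified distribution used there charges every point of $B$. The proof occupies Sections \ref{secSm}--\ref{secSmall} and is not needed for Theorem \ref{thMain}.

\section{GSW algorithm}\label{secGSW}

Start from $X_1=0\in\R^n$. As long as the set $\ccA_t=\{j:\abs{X_t(j)}<1\}$ is nonempty, do the following.
\begin{enumerate}
\item Take the pivot $p_t=\max\ccA_t$.
\item Choose $u_t$ minimizing $\norm{Mu}_2$ among the vectors $u$ supported in $\ccA_t$ with $u(p_t)=1$. Ties are broken by any fixed rule.
\item Let $\delta_t$ be one of the two endpoints of the interval $\{\delta:X_t+\delta u_t\in[-1,1]^n\}$, drawn so that its mean given the past is zero. Put $X_{t+1}=X_t+\delta_tu_t$.
\end{enumerate}
Each step removes an index from $\ccA_t$. So the walk stops after $T\ls n$ steps at a point $X=X_{T+1}\in\{-1,1\}^n$, and there are finitely many runs. The nonempty sets $I_p=\{t:p_t=p\}$ are intervals, called \emph{phases}. The phase $I_p$ ends when coordinate $p$ reaches $\pm1$.

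Put $w_t=Mu_t$ if $t$ is the first step of a phase, and $w_t=Mu_t-Mu_{t-1}$ otherwise. Define
\[
Z_v=\sum_p\Big(\sum_{t\in I_p}\abs{\tbr{w_t,v}}\Big)^2,\qquad N=\#\{t:w_t\neq0\}.
\]

\begin{lema}\label{lemGeo}
On every run, $Z_v\ls\norm{v}_2^2$ for all $v\in\R^d$, and $\sum_{i=1}^dZ_{e_i}\ls N\ls\min(d,n)$.
\end{lema}
\begin{dwd}
Write $V(A)=\mathrm{Lin}(v_j:j\in A)$. The spaces $H_t=V(\ccA_t\setminus\{p_t\})$ decrease with $t$. By minimality, $Mu_t$ is the component of $v_{p_t}$ orthogonal to $H_t$. Hence $\norm{Mu_t}_2\ls1$ and $w_t\perp H_t$. Also $w_{t+1}\in H_t$ for $t<T$: if the pivot stays, then $u_{t+1}-u_t$ is supported in $\ccA_t\setminus\{p_t\}$, and if it changes, then $u_{t+1}$ is. Thus the $w_t$ are pairwise orthogonal, and $N\ls\min(d,n)$.

The $w_t$ of one phase add up to its last vector $Mu_t$, so $\sum_{t\in I_p}\norm{w_t}_2^2\ls1$. The Cauchy--Schwarz inequality in each phase gives
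\[
Z_v\ls\sum_{t:\,w_t\neq0}\frac{\tbr{w_t,v}^2}{\norm{w_t}_2^2}\ls\norm{v}_2^2.
\]
The middle expression, summed over $v=e_1,\ldots,e_d$, equals $N$.
\end{dwd}

\noindent{\bf The quantities of \cite{BG}.} For a phase $I_p=\{k,\ldots,l\}$ consider the chain
\[
V(\ccA_k)\supset H_k\supset H_{k+1}\supset\ldots\supset H_l\supset V(\ccA_{l+1}).
\]
Let $P^p_k,\ldots,P^p_{l+1}$ be the orthogonal projections onto its successive orthogonal differences. In \cite{BG} the projection $P^p_t$ is written $P_{Q^p_{t-1}}$, and the variable called $Z_v$ there is
\[
\hat Z_v=\sum_p\Big(\sum_{t=k}^{l+1}\abs{\tbr{P^p_tv_p,v}}\Big)^2.
\]
The number $\hat T$ counts the nonzero $P^p_t$ over all phases. (Counting all nonempty index sets $Q^p_{t-1}$ could only increase it.) The description of $Mu_t$ in the proof above gives $w_t=P^p_tv_p$ for $k\ls t\ls l$. Therefore $Z_v\ls\hat Z_v$ and $N\ls\hat T$.

\section{Analysis of the Laplace transform}\label{secLap}

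\begin{prop}\label{proLap}
For every $v\in\R^d$ we have $\E\exp\rbr{\tbr{MX,v}-\frac12Z_v}\ls1$.
\end{prop}
\begin{dwd}
Put $x_t=X_t(p_t)$ and $a_t=\tbr{Mu_t,v}$, so that $\tbr{MX,v}=\sum_ta_t\delta_t$. The function $f(x,a)=\cosh a+x\sinh a$ is positive for $\abs{x}\ls1$. Define
\[
L=\prod_{t=1}^T\frac{f(x_t+\delta_t,a_t)}{f(x_t,a_t)}.
\]
The numbers $x_t,a_t$ are known before step $t$, and $f$ is affine in $x$. So each factor has conditional mean $1$, and $\E L=1$. It suffices to show that $\tbr{MX,v}-\log L\ls\frac12Z_v$ on every run.

Let $h(x,a)=\log f(x,a)-ax$. Then $h(x,0)=h(\pm1,a)=0$ and
\begin{equation}\label{eqsum}
\tbr{MX,v}-\log L=\sum_{t=1}^T\sbr{h(x_t,a_t)-h(x_t+\delta_t,a_t)}.
\end{equation}
We have $\partial_ah(x,0)=0$ and $\partial_a^2h=1-(\partial_af/f)^2=(1-x^2)/f^2\in[0,1]$. Hence
\begin{equation}\label{eqh}
\abs{\partial_ah(x,a)}\ls\abs{a}.
\end{equation}

Fix a phase $\{k,\ldots,l\}$, and within it read $a_{k-1}$ as $0$. Put $s_t=\sum_{r=k}^t\abs{a_r-a_{r-1}}$, so that $\abs{a_t}\ls s_t$. The number $x_t+\delta_t$ equals $x_{t+1}$ for $t<l$ and $\pm1$ for $t=l$. We regroup the terms of \eqref{eqsum} belonging to this phase and apply \eqref{eqh}. Their sum is
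\[
\sum_{t=k}^l\sbr{h(x_t,a_t)-h(x_t,a_{t-1})}
\ls\sum_{t=k}^l\int_0^{\abs{a_t-a_{t-1}}}(s_{t-1}+y)\,dy
=\sum_{t=k}^l\frac{s_t^2-s_{t-1}^2}{2}=\frac{s_l^2}{2}.
\]
Since $s_l=\sum_{t=k}^l\abs{\tbr{w_t,v}}$, these bounds add up over the phases to $\frac12Z_v$.
\end{dwd}

Together with $Z_v\ls\norm{v}_2^2$, this proves Theorem \ref{thHSSZ}.
\smallskip

\begin{dwd}[Proof of Theorem \ref{thMain}]
Let $D$ be the least value of $\norm{MX}_\infty$ over all runs, and let $z=\E\max_iZ_{e_i}$. We may assume $D\gs1$. For $\lambda>0$, Proposition \ref{proLap} with $v=\pm\lambda e_i$ and Lemma \ref{lemGeo} give
\[
\E\sum_{i=1}^d\big(\cosh(\lambda\tbr{MX,e_i})-1\big)e^{-\lambda^2Z_{e_i}/2}
\ls\E\sum_{i=1}^d\rbr{1-e^{-\lambda^2Z_{e_i}/2}}\ls\frac{\lambda^2}{2}\,\E N.
\]
All terms on the left are nonnegative, and on every run $\abs{\tbr{MX,e_i}}\gs D$ for some $i$. By Jensen's inequality the left side is therefore at least $(\cosh(\lambda D)-1)e^{-\lambda^2z/2}$. The function $e^{-y}(\cosh y-1)=\frac12(1-e^{-y})^2$ increases for $y\gs0$, so
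\[
\cosh(\lambda D)-1\gs e^{\lambda(D-1)}(\cosh\lambda-1)\gs\frac{\lambda^2}{2}e^{\lambda(D-1)}.
\]
Thus $\exp(\lambda(D-1)-\lambda^2z/2)\ls\E N$ for every $\lambda>0$, and
\[
D-1\ls\inf_{\lambda>0}\rbr{\frac{\lambda z}{2}+\frac{\log_+\E N}{\lambda}}=\sqrt{2z\log_+\E N}.
\]
The bounds on $Z_{e_i}$ and $N$ are in Lemma \ref{lemGeo}.
\end{dwd}

\section{The smoothed analysis}\label{secSm}

We now prove Theorem \ref{thSmooth}. As in \cite{BJMSS,BG}, we use a weighted second moment and split it according to the overlap of two colorings. Our weight is the exact likelihood ratio of a planted solution, a standard choice in other second moment arguments. It makes the first moment equal to $1$, so Gaussian measures of shifted cubes never have to be compared.

Theorem \ref{thHSSZ} for the augmented matrix gives
\begin{equation}\label{eqsub}
\E e^{\tbr{M\bar X,w}}\ls e^{\norm{w}_2^2}\quad(w\in\R^d),\qquad
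\E e^{\tbr{\bar X,v}}\ls e^{\norm{v}_2^2}\quad(v\in\R^n).
\end{equation}
Expanding the first inequality at $w=0$ yields $\E\norm{M\bar X}_2^2\ls2d$, so $\norm{Mx}_2\ls2\sqrt d$ on $B$. Let $Y$ have the law of $\bar X$ conditioned on $B$. By Markov's inequality $\P(\bar X\in B)\gs1/2$, and hence
\begin{equation}\label{eqcond}
\E F(Y)\ls2\,\E F(\bar X)\quad\mbox{for every }F\gs0.
\end{equation}

Put $m=n/d=\kappa\log d$ and $s=\sigma\sqrt m$. By the choice of $d_0$ we may assume that $\kappa\ls m$ and that $m$ exceeds any given absolute constant. In particular,
\[
1/s\ls m^{-1/2},\qquad \va/s=\kappa^{-1/2}e^{-m/32}\ls m^{-1/2}.
\]
Let $U$ be uniform on $[-\va,\va]^d$ and independent of everything else. For $x\in B$ let $q_x$ be the density of $(U-Mx)/s$. It equals $(s/(2\va))^d$ on its support, where
\begin{equation}\label{eqsupp}
\norm{a}_2\ls(\va+2)\sqrt d/s\ls3\sqrt{d/m}.
\end{equation}
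The vector $Rx/s$ has the standard Gaussian density $\varphi$ on $\R^d$. Define
\[
W_x=\frac{q_x(Rx/s)}{\varphi(Rx/s)},\qquad W=\E_YW_Y.
\]
Then $\E_RW_x=1$, and $W_x>0$ implies $\norm{(M+R)x}_\infty\ls\va$. By the Cauchy--Schwarz inequality $\P_R(W>0)\gs1/\E_RW^2$. It is therefore enough to prove that
\begin{equation}\label{eqgoal}
\E_RW^2=\E_{Y,Y'}\E_R\sbr{W_YW_{Y'}}\ls1+17/m,
\end{equation}
where $Y'$ is an independent copy of $Y$. Write $\rho=\tbr{Y,Y'}/n$.

\section{Bound for $\abs{\rho}>1/2$}

Fix $Y'$. By \eqref{eqcond}, Markov's inequality and \eqref{eqsub} with $v=\pm Y'/4$, we have $\P(\abs{\rho}>1/2)\ls4e^{-n/16}$. For all $x,y\in B$, \eqref{eqsupp} gives
\[
\E_R\sbr{W_xW_y}\ls\sup_RW_x\ls\rbr{\sqrt{\pi\kappa/2}\;e^{m/32+9/(2m)}}^d\ls e^{3n/64},
\]
since $\kappa\ls m$ and $m$ is large. These pairs contribute at most $4e^{-n/64}$ to \eqref{eqgoal}.

\section{Bound for $\abs{\rho}\ls1/2$}\label{secSmall}

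Given $Y$ and $Y'$, the vectors $RY/s$ and $RY'/s$ are jointly Gaussian with cross-covariance $\rho\,\mathrm{Id}$. Their joint density at $(a,b)$, divided by $\varphi(a)\varphi(b)$, is
\[
K_\rho(a,b)=(1-\rho^2)^{-d/2}\exp\rbr{\frac{2\rho\tbr{a,b}-\rho^2(\norm{a}_2^2+\norm{b}_2^2)}{2(1-\rho^2)}}.
\]
For $\abs{\rho}\ls1/2$ we have $(1-\rho^2)^{-1/2}\ls e^{\rho^2}$ and $2(1-\rho^2)\gs1$. Also $2\rho\tbr{a,b}\ls d\rho^2+\tbr{a,b}^2/d$. Hence
\[
K_\rho(a,b)\ls e^{2d\rho^2+\tbr{a,b}^2/d}\ls\tfrac12e^{4d\rho^2}+\tfrac12e^{2\tbr{a,b}^2/d}.
\]
Now $\E_R[W_YW_{Y'}]=\iint K_\rho(a,b)q_Y(a)q_{Y'}(b)\,da\,db$. So the pairs under consideration contribute at most
\begin{equation}\label{eqtwo}
\tfrac12\E e^{4d\rho^2}+\tfrac12\E e^{2\tbr{\xi,\xi'}^2/d},
\end{equation}
where $\xi=(U-MY)/s$ and $\xi'$ is an independent copy of $\xi$.

Suppose that a random variable $\eta$ satisfies $\E e^{\lambda\eta}\ls e^{c\lambda^2}$ for all $\lambda\in\R$, with $c\ls1/8$. For an independent standard Gaussian $g$ we then have
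\[
\E e^{\eta^2}=\E e^{\sqrt2g\eta}\ls\E e^{2cg^2}=(1-4c)^{-1/2}\ls1+4c.
\]
We use this twice. For fixed $Y'$, the variable $\eta=2\sqrt d\tbr{\bar X,Y'}/n$ admits $c=4/m$ by \eqref{eqsub}. For fixed $\xi'$, take $\eta=\sqrt{2/d}\tbr{U-M\bar X,\xi'}/s$. By \eqref{eqsub}, \eqref{eqsupp} and $\E e^{\tbr{U,w}}\ls e^{\va^2\norm{w}_2^2}$, it admits
\[
c=\frac2d\cdot\frac{\va^2+1}{s^2}\norm{\xi'}_2^2\ls\frac{36}{m^2}.
\]
In both cases we pass from $\bar X$ to $Y$ by applying \eqref{eqcond} to $e^{\eta^2}-1\gs0$. This bounds \eqref{eqtwo} by $1+16/m+144/m^2$. Adding the contribution of the previous section, we get for large $m$
\[
\E_RW^2\ls1+\frac{16}{m}+\frac{144}{m^2}+4e^{-n/64}\ls1+\frac{17}{m}.
\]
This is \eqref{eqgoal}, and Theorem \ref{thSmooth} is proved.

\end{document}
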